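# The Optimal Excess Risk of Polynomial-Time Sparse Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When the risk is strongly convex and its minimizer is $\bar k$-sparse, empirical risk minimization under a cardinality constraint attains an excess risk of order $1/N$. Yuan & Li (2023) carried such bounds over to inexact solvers, up to an optimization error that the solver must control. We determine how much of this fast rate survives in polynomial time. Consider convex $G$-Lipschitz losses and a $\mu$-strongly convex risk with condition number $\kappa\le\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best worst-case excess risk of a polynomial-time learner with $k$-sparse output is

$$\Theta\left(\frac{G^2}{\mu N}\left(1+\min\left\{\frac{\kappa\bar k}{k},\ \sqrt{\frac{N\bar k}{k}}\right\}\right)\right).$$

The constants are universal, and the result covers every regime in which $k$ and $N$ are polynomial in $\bar k$. Without smoothness, tractable learners with $O(\bar k)$ non-zero coefficients are therefore limited to the rate $1/\sqrt N$, even for well-specified models. The fast rate requires $k\gtrsim\bar k\min\{\kappa,N\}$. The upper bound is attained in one pass over the data, and the lower bound is unconditional for black-box algorithms. We also show that the $O(\kappa)$ sparsity relaxation in sparse convex optimization is optimal up to a constant, and we extend the results to low-rank learning.

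## 1 Introduction

The theory of sparse learning has a statistical part and a computational part. The first bounds the risk of the best $\bar k$-sparse fit to the data, known as $L_0$-ERM. Since this estimator is NP-hard to compute (Natarajan, 1995), the second looks for tractable substitutes, such as Iterative Hard Thresholding (IHT), which may use a larger number $k$ of coefficients. Strong convexity is the standard condition under which the two parts are expected to agree.

Yuan & Li (2023) developed their theory of $L_q$-stability largely for this application. For convex Lipschitz losses, with no smoothness assumption, they obtained excess risk bounds for inexact $L_0$-ERM that decay as $1/N$ in well-specified models. These bounds contain the optimization error of the solver. The known ways of making that error small need smoothness, and they need $k/\bar k$ to grow with the condition number. This leaves the question that motivates such bounds:

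> *What is the smallest excess risk that a polynomial-time algorithm can guarantee with $k$ non-zero coefficients?*

We answer this question up to universal constants. The answer does not follow from the NP-hardness of $L_0$-ERM. In a well-specified model the population problem is easy, because convex minimization returns the sparse optimum. Any hardness must come from sampling noise, and the sample itself carries information about the optimum. A tight reduction has to generate such a sample without knowing the optimum.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $H_k(w)$ for the vector that keeps $k$ entries of $w$ of largest magnitude and sets the others to zero. The support function of a compact convex set $K$ is $\sigma_K(g)=\max_{y\in K}\langle g,y\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Throughout, $\rho=k/\bar k\ge1$ is the sparsity relaxation.

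### 1.1 Setup and Prior Results

**Problem setup.** Let $S=\{Z_1,\dots,Z_N\}$, with $N\ge2$, be an i.i.d. sample, and let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le D\}$. The population and empirical risks are

$$R(w)=\mathbb E[\ell(w;Z)],\qquad R_S(w)=\frac1N\sum_{i=1}^N\ell(w;Z_i).$$

**Assumption 1.** *Each $\ell(\cdot;z)$ is convex on $\mathbb R^d$, and its subgradients on $\mathcal W$ have norm at most $G$.*

**Assumption 2.** *The risk $R$ is finite and has a global minimizer $w^*\in\mathcal W$. It is $\mu$-strongly convex on $\mathcal W$, and its gradient is $\kappa\mu$-Lipschitz on $\mathbb R^d$ for some $\kappa\in[2,\infty]$. The value $\kappa=\infty$ means that no smoothness is assumed.*

Let $w^*_{\bar k}$ and $w^*_{S,\bar k}$ minimize $R$ and $R_S$ over the $\bar k$-sparse vectors of $\mathcal W$. The model is *well-specified* if $w^*_{\bar k}=w^*$.

**Definition 1** (Polynomial-time learner). *A learner receives the parameters, the sample, and a program that evaluates the loss and a subgradient to any requested precision in polynomial time. It may both read and run this program. It is polynomial-time if it is a randomized algorithm whose running time is polynomial in $d$, $N$ and the length of its input.*

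For an inexact $k$-sparse solver $\tilde w$ in a well-specified model, the bound of Yuan & Li (2023, Theorem 4) reads as follows. We suppress the regularity parameters and suppose that restricted strong convexity of $R_S$ fails with exponentially small probability. With probability at least $1-\delta$,

$$R(\tilde w)-R(w^*)\lesssim\frac{(k\log d+\log(1/\delta))^2\log^2N}{N}+\Delta_{\bar k,\mathrm{opt}}+\mathbb E[\Delta_{\bar k,\mathrm{opt}}],\tag{1}$$

where $\Delta_{\bar k,\mathrm{opt}}\ge0$ is an upper bound on $R_S(\tilde w)-R_S(w^*_{S,\bar k})$.

For a smooth objective with condition number $\kappa$, IHT makes $\Delta_{\bar k,\mathrm{opt}}$ arbitrarily small once $\rho$ exceeds a constant times $\kappa^2$ (Jain et al., 2014). Other algorithms need only $\rho=O(\kappa)$ (Liu & Foygel Barber, 2020; Axiotis & Sviridenko, 2021). Axiotis and Sviridenko conjectured that no polynomial-time algorithm improves this linear dependence. Lin et al. (2026) ruled out $\rho=O(\kappa^{1-\eta})$ for least squares, in terms of the restricted condition number, assuming a version of the Small-Set Expansion Hypothesis.

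The closest statistical lower bounds concern linear regression. Zhang et al. (2014) showed, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, that exactly $\bar k$-sparse polynomial-time estimators are suboptimal on certain ill-conditioned fixed designs. Foster et al. (2015) allowed relaxations up to $2^{\log^{1-\eta}d}$ under a quasi-polynomial hardness assumption, without control of the conditioning. Neither result determines how the attainable risk depends on $k$.

### 1.2 Our Contribution

We show that the price of computational tractability at accuracy $\varepsilon$ is the factor $1+\Gamma(\varepsilon)$, where

$$\Gamma(\varepsilon):=\min\left\{\frac{\kappa}{\rho},\ \frac{G}{\sqrt{\mu\rho\varepsilon}}\right\}.$$

- In Section 2, Theorem 1 constructs polytopes over which linear optimization is easy, although their sparse vertices are hidden. Theorem 2 gives a one-pass learner with excess risk $O(\varepsilon(1+\Gamma(\varepsilon)))$, where $\varepsilon=G^2/(\mu N)$ for well-specified models. Our main result, Theorem 3, shows that no polynomial-time learner improves this bound by more than a universal constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Exact $L_0$-ERM attains $O(\varepsilon)$ for large $N$, so the factor $1+\Gamma(\varepsilon)$ is then entirely computational.

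- In Section 3, Theorem 4 shows that $\Delta_{\bar k,\mathrm{opt}}$ cannot be made small in polynomial time when $\rho$ is below a constant times $\kappa$. This proves the conjectured linear barrier for general convex objectives, with no loss in the exponent, assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorem 5 shows that the gap between $1/N$ and $1/\sqrt N$ already occurs in median regression. Corollary 1 extends the optimal rate to low-rank matrices.

## 2 Optimal Rates for Polynomial-Time Sparse Learners

In the lower bounds, parameters grow with $\bar k$. We call a parameter *admissible* if it is a positive integer function of $\bar k$ that is polynomially bounded and computable in time polynomial in $\bar k$. The choice $\kappa\equiv\infty$ is also admissible. We take $G$ and $\mu$ to be fixed positive rationals.

### 2.1 A Polytope with Hidden Sparse Vertices

Our lower bounds rest on the following construction, which is proved in Appendix B.1.

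**Theorem 1.** *There is a universal rational constant $\tau\in(0,1/4)$ with the following property. Let $k\ge\bar k$ be admissible and let $\bar k$ be large. A randomized polynomial-time procedure produces:*

- *a perfect square $m\asymp\bar k^{1/6}$, the integer $m'=\lceil\tau m\rceil$, and a dimension $d\le257k$;*
- *a description of a polytope $K^0\subset\mathbb R^d$;*
- *a polynomial-time map from $x\in\{0,1\}^{m'}$ to a $\bar k$-sparse rational vector $a_x\in\mathbb R^d$ with $\|a_x\|^2=2$, whose first $m$ entries are $v(x)/\sqrt m$ for some $v(x)\in\{\pm1\}^m$.*

*For $\mathcal X\subseteq\{0,1\}^{m'}$, put $K_{\mathcal X}=\operatorname{conv}(K^0\cup\{a_x:x\in\mathcal X\})$. With probability $1-o(1)$, the following statements hold.*

*(a) Every $k$-sparse vector is at distance at least $1/(100\sqrt\rho)$ from $K^0$.*

*(b) For every $g\in\mathbb R^d$, the list $\mathcal L(g)=\{x:\langle g,a_x\rangle>\sigma_{K^0}(g)\}$ has polynomial size. For rational $g$, both $\mathcal L(g)$ and $\sigma_{K^0}(g)$ can be computed in polynomial time.*

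*(c) If $x\in\mathcal X$, the Euclidean projection of $\theta_x:=(1+1/\tau)(v(x)/\sqrt m,\,0)$ onto $K_{\mathcal X}$ is $a_x$.*

**Remark 1.** By part (b), $\sigma_{K_{\mathcal X}}$ is easy to compute whenever membership in $\mathcal X$ is easy to test. By part (a), a sparse vector close to $K_{\mathcal X}$ certifies that $\mathcal X$ is non-empty. Part (c) lets data on only $m$ coordinates make a hidden vertex optimal.

### 2.2 Excess Risk Upper Bounds

Let $\Omega\ge0$ be a convex function with $\Omega(0)=0$. We write $\mathrm{SGD}(\Omega)$ for the following procedure on $n$ examples. It starts at $w_1=0$, takes $g_t\in\partial\ell(w_t;Z_t)$, updates

$$w_{t+1}=\arg\min_{w\in\mathcal W}\left\{\langle g_t,w\rangle+\Omega(w)+\frac{\mu(t+1)}4\|w-w_t\|^2\right\},$$

and returns $\frac2{n(n+1)}\sum_{t=1}^ntw_t$. Each update is an explicit convex program. We ignore its rounding errors, which can be made exponentially small.

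**Algorithm 1: Localize, Relax and Threshold**

1. Run $\mathrm{SGD}(0)$ on $\lfloor N/2\rfloor$ examples to obtain $w'$. Let $J$ index its $\bar k$ entries of largest magnitude.
2. Run $\mathrm{SGD}(\Omega)$ with $\Omega(w)=\frac{\mu}{\bar k}\|w_{J^c}\|_1^2$ on $\lfloor N/2\rfloor$ fresh examples to obtain $w''$.
3. Output $\hat w=H_k(w'')$.

The next theorem is proved in Appendix B.2. It allows misspecification.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon=R(w^*_{\bar k})-R(w^*)+G^2/(\mu N)$. For every $k\ge\bar k$, the output of Algorithm 1 satisfies*

$$\mathbb E[R(\hat w)]-R(w^*)\lesssim\varepsilon\,(1+\Gamma(\varepsilon)).$$

As a benchmark, we record the rate of exact $L_0$-ERM. It follows from an argument of Carmon et al. (2024), which we reproduce for sparse vectors in Appendix B.3.

**Proposition 1.** *If Assumptions 1 and 2 hold and the model is well-specified, then*

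$$\mathbb E[R(w^*_{S,\bar k})]-R(w^*)\lesssim\frac{G^2}{\mu N}\left(1+\frac{(\bar k\log(3dN))^2}{N}\right).$$

### 2.3 Matching Excess Risk Lower Bounds

We now state the main result, whose proof is in Appendix B.4.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $k\ge\bar k$, $N\ge2$ and $\kappa\ge2$ be admissible. Say that a learner succeeds at $\bar k$ if, on every well-specified problem with $d\le257k$ that satisfies Assumptions 1 and 2, it outputs with probability at least $3/4$ a $k$-sparse vector $\hat w$ such that*

$$R(\hat w)-R(w^*)\le c\,\frac{G^2}{\mu N}\left(1+\min\left\{\frac{\kappa\bar k}k,\ \sqrt{\frac{N\bar k}k}\right\}\right).\tag{2}$$

*(a) If a polynomial-time learner succeeds at all large $\bar k$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) For all large $\bar k$, no learner succeeds that accesses the loss only through $2^{\bar k^{1/7}}$ exact evaluations of values and gradients. This holds regardless of running time and needs no complexity assumption.*

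**Remark 2.** By Markov's inequality, the lower bound also holds in expectation with $c/4$ in place of $c$, so it matches Theorem 2. Suppose that $N\ge(\bar k\log(3dN))^2$ and $\kappa=\infty$. Exact $L_0$-ERM then attains $G^2/(\mu N)$ with $\bar k$ coefficients. A polynomial-time learner needs order $N\bar k$ coefficients to do the same.

**Remark 3.** The hard losses are individually strongly convex and have the form $\frac\mu2\|w-z\|^2+\Phi(w)$ for a fixed convex penalty $\Phi$. They satisfy Assumptions 3–5 of Yuan & Li (2023), and ERM on every fixed support is uniformly stable at rate $1/N$. The obstacle to a fast tractable rate in Eq. (1) is thus the optimization error alone.

## 3 Applications to Inexact $L_0$-ERM and Related Problems

We first consider pure optimization, in which the loss does not depend on the data and $R_S=R$. The sparse excess risk is then the optimization error that $\Delta_{\bar k,\mathrm{opt}}$ must bound. The following result is proved in Appendix C.1.

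**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $k\ge\bar k$, $\kappa\ge2$ and $G^2/(\mu\alpha)$ be admissible, with $\Gamma(\alpha)\ge C$. Consider the objectives $R$ that satisfy Assumptions 1 and 2 and $R(w^*_{\bar k})-R(w^*)\le\alpha$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, for all large $\bar k$ and every such $R$, with probability at least $3/4$, a $k$-sparse $\hat w$ with*

$$R(\hat w)-R(w^*_{\bar k})\le c\,\alpha\,\Gamma(\alpha).$$

**Remark 4.** The dependence of Theorem 2 on misspecification is therefore optimal whenever $\Gamma(\alpha)\ge C$. If $\rho\le\kappa/C$, the choice $G^2/(\mu\alpha)=\lceil C^2\rho\rceil$ shows that an optimization error of order $G^2\bar k/(\mu k)$ is unavoidable. The hard objectives are strongly convex and smooth on all of $\mathbb R^d$. Together with Axiotis & Sviridenko (2021), this places the threshold for tractable sparse convex optimization at $k\asymp\kappa\bar k$.

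The penalty $\Phi$ is designed for the reduction. The next result, proved in Appendix C.2, shows that the exponent $1/2$ is also a barrier for a standard loss. By *median regression* we mean the loss $|y-\langle w,x\rangle|$ with data $Y=\langle w^*,X\rangle+\xi$, where $X\in\{0,1\}^d$, the noise $\xi$ is symmetric given $X$, and $w^*$ is $\bar k$-sparse. Labels are read to polynomially many bits.

**Theorem 5.** *Fix $\rho\ge1$ and $a,\eta>0$. Consider the median regression problems for which $\|w^*\|\le1$ and $R$ is $\frac1{15d}$-strongly convex on the unit ball. Suppose that, on all these problems, a polynomial-time learner outputs with probability at least $3/4$ a $\rho\bar k$-sparse vector with excess risk at most $d^aN^{-1/2-\eta}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

On these problems, Proposition 1 gives exact $L_0$-ERM the rate $O(d^2/N)$ for large $N$.

Finally, the same trade-off governs rank constraints. The proof is in Appendix C.3.

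**Corollary 1.** *Theorems 2, 3 and 4 hold for $d\times d$ matrices with the Frobenius norm, with rank in place of sparsity and with the matrix version of Algorithm 1.*

## 4 Conclusion

We have determined the worst-case excess risk of polynomial-time sparse learning for strongly convex risks, up to universal constants and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Strong convexity and correct specification do not suffice for a tractable learner to match $L_0$-ERM. The sparsity must also be relaxed by a factor of order $\min\{\kappa,N\}$. Our tight lower bound concerns the class of all convex losses. For median regression we obtain only the exponent of $N$, and we do not obtain the tight dependence on $k$ for least squares.

## A Preliminaries

We use the following published results.

**Fact 1** (Justesen, 1972). *There is a rational $\tau\in(0,1/4)$ such that, for all large $m$, some polynomial-time encoder $v:\{0,1\}^{\lceil\tau m\rceil}\to\{\pm1\}^m$ has a polynomial-time decoder that corrects up to $\tau m$ errors. In particular, $\langle v(x),v(x')\rangle\le(1-\tau)m$ for $x\ne x'$.*

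**Fact 2** (Leftover hash lemma; Dodis et al., 2008). *Let $x\in\mathbb F_2^{m'}$ and $S$ be jointly distributed, and suppose that no function of $S$ equals $x$ with probability more than $p$. Let $M\in\mathbb F_2^{n\times m'}$ and $y\in\mathbb F_2^n$ be uniform and independent of everything else. Then $(M,S,Mx)$ and $(M,S,y)$ are within total variation distance $\frac12\sqrt{2^np}$.*

**Fact 3** (Grötschel et al., 1988). *Suppose that a convex function can be evaluated at rational points in polynomial time and has a polynomially bounded Lipschitz constant near a given Euclidean ball. Then it can be minimized over that ball to within $2^{-j}$ in time polynomial in $j$ and the input size.*

**Fact 4** (Berlekamp, 1970; Shoup, 1990). *Over finite fields of characteristic two, one can find the roots of a univariate polynomial, and construct an irreducible polynomial of a given degree, in time polynomial in the degree and the logarithm of the field size.*

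**Fact 5** (Bellare et al., 1993; Arora et al., 1997). *Fix $\rho\ge1$. Given a set system and an integer $\bar k$, it is NP-hard to distinguish between two cases: at most $\bar k$ of the sets partition the ground set, or every cover uses more than $\rho\bar k$ sets.*

The first lemma is a composite version of the analysis of Lacoste-Julien et al. (2012).

**Lemma 1.** *Under Assumptions 1 and 2, the output $\tilde w$ of $\mathrm{SGD}(\Omega)$ on $n$ examples satisfies, for every $w\in\mathcal W$,*

$$\mathbb E\left[R(\tilde w)+\tfrac12\Omega(\tilde w)\right]\le R(w)+\Omega(w)+\frac{2G^2}{\mu(n+1)}.$$

*Proof.* The optimality of $w_{t+1}$ gives

$$\langle g_t,w_{t+1}-w\rangle+\Omega(w_{t+1})-\Omega(w)\le\frac{\mu(t+1)}4\left(\|w_t-w\|^2-\|w_{t+1}-w\|^2-\|w_{t+1}-w_t\|^2\right).$$

Add the inequality $\langle g_t,w_t-w_{t+1}\rangle\le\frac{\mu(t+1)}4\|w_{t+1}-w_t\|^2+\frac{G^2}{\mu(t+1)}$. With $d_t=\mathbb E\|w_t-w\|^2$, strong convexity gives $\mathbb E\langle g_t,w_t-w\rangle\ge\mathbb ER(w_t)-R(w)+\mu d_t/2$. Hence

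$$\mathbb E[R(w_t)+\Omega(w_{t+1})]-R(w)-\Omega(w)\le\frac\mu4\big((t-1)d_t-(t+1)d_{t+1}\big)+\frac{G^2}{\mu(t+1)}.$$

Multiply by $t$ and sum. The right side totals at most $nG^2/\mu$. Since $\Omega(w_1)=0$, we have $\sum_{t\le n}t\,\Omega(w_{t+1})\ge\frac12\sum_{t\le n}t\,\Omega(w_t)$. Jensen's inequality finishes the proof. □

The second lemma concatenates the code of Parvaresh & Vardy (2005), analyzed as in Guruswami et al. (2009), with a random inner code.

**Lemma 2.** *Let $q$ be a large power of two, let $b=q^2$, and let $2\le m'\le q^{1/3}$. Let $Q$ be a multiple of $8$ that is bounded by a fixed polynomial in $q$. A randomized polynomial-time procedure constructs a polynomial-time encoder $u:\{0,1\}^{m'}\to[Q]^b$ that has the following property with probability $1-o(1)$. For all sets $I_1,\dots,I_b\subseteq[Q]$ of size $Q/8$, the messages $x$ with $u_i(x)\in I_i$ for more than $b/2$ indices $i$ can be listed in polynomial time.*

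*Proof.* Let $h=\lfloor\sqrt q\rfloor$, and let $\nu$ be the least integer with $h^\nu\ge512Q$. Then $\nu$ is bounded, so $\Sigma=\mathbb F_q^\nu$ has polynomial size. For large $q$ we have $|\Sigma|\le e^{q/64}$ and $\nu hm'\le q/8$.

*Encoding.* Fix an irreducible $E\in\mathbb F_q[T]$ of degree $m'$. Read $x$ as the coefficients of a polynomial $f$ of degree less than $m'$. Put $f_j=f^{h^j}\bmod E$ and $s_t(x)=(f_0(t),\dots,f_{\nu-1}(t))\in\Sigma$ for $t\in\mathbb F_q$. Choose a uniformly random map $\iota:\Sigma\to[Q]^q$. The word $u(x)$ is the concatenation of the $q$ blocks $\iota(s_t(x))$.

*Inner decoding.* Given $q$ subsets of $[Q]$ of size $Q/8$, call $s\in\Sigma$ *heavy* if at least $q/4$ coordinates of $\iota(s)$ lie in the corresponding subsets. By Hoeffding's inequality, each $s$ is heavy with probability at most $e^{-q/32}$, independently of the others. The probability that some choice of subsets has $64Q$ heavy symbols is therefore at most

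$$2^{Qq}\left(|\Sigma|e^{-q/32}\right)^{64Q}\le(2/e)^{Qq}.$$

Assume that this event does not occur. Given $I_1,\dots,I_b$, use exhaustive search to compute the set $\mathcal T$ of pairs $(t,s)$ such that $s$ is heavy for block $t$. Then $|\mathcal T|<64Qq$. If $x$ has more than $b/2$ agreements, then $(t,s_t(x))\in\mathcal T$ for more than $q/3$ values of $t$.

*Outer decoding.* Find a non-zero polynomial $P(T,Y_0,\dots,Y_{\nu-1})$ that vanishes on $\mathcal T$, with degree less than $q/8$ in $T$ and less than $h$ in each $Y_j$. This is a homogeneous linear system with $(q/8)h^\nu>|\mathcal T|$ unknowns. Since $E$ has no root in $\mathbb F_q$, we may divide out powers of $E$ and assume that $E\nmid P$.

For a message as above, $P(T,f_0(T),\dots,f_{\nu-1}(T))$ has degree less than $q/8+\nu hm'\le q/4$ and has more than $q/3$ roots. It is therefore zero. Consequently $f$ is a root of

$$P^*(Y)=P(T,Y,Y^h,\dots,Y^{h^{\nu-1}})\bmod E$$

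in the field $\mathbb F_q[T]/(E)$. Distinct monomials in the $Y_j$ become distinct powers of $Y$, so $P^*$ is non-zero. Its degree is less than $h^\nu$. We compute its roots by Fact 4 and keep those that are messages with the required agreement. □

## B Proofs for Section 2

### B.1 Proof of Theorem 1

*Proof.* Let $q$ be the largest power of two with $b=q^2\le\bar k/2$, so that $b>\bar k/8$. Let $m$ be the largest perfect square not exceeding $q^{1/3}$. Put $Q=256\lceil\rho\rceil\le512\rho$ and $d=m+bQ\le257k$. We identify $\mathbb R^d$ with $\mathbb R^m\times\mathbb R^{b\times Q}$.

Take $\tau$ and $v$ from Fact 1, and $u$ from Lemma 2. Let $U(x)$ be the $b\times Q$ matrix whose $i$-th row is the unit vector indexed by $u_i(x)$. Define

$$a_x=\left(v(x)/\sqrt m,\ U(x)/q\right).$$

This vector has $m+b\le\bar k$ non-zero entries, and $\|a_x\|^2=2$. Let $\mathcal P$ be the convex hull of the row-stochastic $b\times Q$ matrices in which at least $b/2$ rows have all entries at most $8/Q$. Define

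$$K^0=\left\{y'\in\mathbb R^m:\|y'\|_1\le(1-\tau)\sqrt m\right\}\times q^{-1}\mathcal P.$$

*Part (a).* In a generator of $\mathcal P$, any $k$ entries have total mass at most $b/2+8k/Q\le3b/4$. By linearity this holds throughout $\mathcal P$. The remaining entries have mass at least $b/4$, so their Euclidean norm is at least $b/(4\sqrt{bQ})=q/(4\sqrt Q)$. The distance from a $k$-sparse vector to $K^0$ is thus at least $1/(4\sqrt Q)\ge1/(100\sqrt\rho)$.

*Part (b).* Write $g=(g',g'')$. Then

$$\sigma_{K^0}(g)=(1-\tau)\sqrt m\,\|g'\|_\infty+\sigma_{\mathcal P}(g'')/q.$$

Let $I_i$ index the $Q/8$ largest entries of row $i$ of $g''$. The value $\sigma_{\mathcal P}(g'')$ is obtained by taking the maximum entry in $b/2$ rows and the average over $I_i$ in the other rows. The best choice of rows is found by sorting.

If $x\in\mathcal L(g)$, at least one of the following two cases occurs.

- We have $\langle g',v(x)\rangle>(1-\tau)m\|g'\|_\infty$. Then $g'_jv_j(x)>0$ for more than $(1-\tau)m$ indices $j$, and decoding the signs of $g'$ returns $x$.
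- We have $\langle g'',U(x)\rangle>\sigma_{\mathcal P}(g'')$. An entry outside $I_i$ is at most the average over $I_i$. Hence $u_i(x)\in I_i$ for more than $b/2$ rows, and $x$ is on the list of Lemma 2.

This gives polynomially many candidates, each of which can be tested.

*Part (c).* For $y=(y',y'')$,

$$\langle\theta_x-a_x,\,y-a_x\rangle=\frac1\tau\left(\frac{\langle v(x),y'\rangle}{\sqrt m}-1\right)+1-\frac{\langle U(x),y''\rangle}q.$$

Suppose that $y\in K^0$, or that $y=a_{x'}$ with $x'\ne x$. Then $\langle v(x),y'\rangle\le(1-\tau)\sqrt m$ and $y''\ge0$, so the right side is non-positive. It is therefore non-positive on all of $K_{\mathcal X}$, which characterizes $a_x$ as the projection. □

### B.2 Proof of Theorem 2

*Proof.* Write $\bar w=w^*_{\bar k}$. Strong convexity gives $\|w-w^*\|^2\le\frac2\mu(R(w)-R(w^*))$ on $\mathcal W$. Lemma 1 gives $\mathbb ER(w')-R(w^*)\le4G^2/(\mu N)$, and hence $\mathbb E\|w'-\bar w\|^2\le16\varepsilon/\mu$.

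The vector $H_{\bar k}(w')$ vanishes outside $J$ and is a best $\bar k$-sparse approximation of $w'$. Therefore

$$\|\bar w_{J^c}\|\le\|\bar w-H_{\bar k}(w')\|\le2\|w'-\bar w\|.$$

Since $\bar w_{J^c}$ is $\bar k$-sparse, $\Omega(\bar w)\le\mu\|\bar w_{J^c}\|^2$, and so $\mathbb E\,\Omega(\bar w)\le64\varepsilon$. Applying Lemma 1 conditionally on the first half of the sample gives

$$\mathbb E\left[R(w'')-R(w^*)+\tfrac12\Omega(w'')\right]\le68\varepsilon.\tag{3}$$

Let $\delta=\|\hat w-w''\|$. If $k\ge2\bar k$, consider keeping the entries in $J$ and the $k-\bar k$ largest other entries. Each discarded entry has magnitude at most $\|w''_{J^c}\|_1/(k-\bar k)$. Thus

$$\delta^2\le\frac{\|w''_{J^c}\|_1^2}{k-\bar k}\le\frac{2\,\Omega(w'')}{\mu\rho}.$$

If $k<2\bar k$, we use $\delta\le\|w''-\bar w\|$ instead. In both cases, Eq. (3) yields $\mathbb E\delta^2\lesssim\varepsilon/(\mu\rho)$.

Since $\hat w\in\mathcal W$, we have $R(\hat w)\le R(w'')+G\delta$. This gives the bound $O(\varepsilon+G\sqrt{\varepsilon/(\mu\rho)})$. If $\kappa<\infty$, then $\|\nabla R(w'')\|^2\le2\kappa\mu(R(w'')-R(w^*))$, and smoothness gives

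$$R(\hat w)-R(w^*)\le2\big(R(w'')-R(w^*)\big)+\kappa\mu\delta^2.$$

This gives the bound $O(\varepsilon+\kappa\varepsilon/\rho)$. The smaller of the two bounds is the claim. □

### B.3 Proof of Proposition 1

*Proof.* Since $0\in\partial R(w^*)$, there is a measurable selection $g(z)\in\partial\ell(w^*;z)$ with mean zero (Bertsekas, 1973). Its sample mean $\bar g$ satisfies $\mathbb E\|\bar g\|^2\le G^2/N$. On $\mathcal W$, the function

$$B(w;z)=\ell(w;z)-\ell(w^*;z)-\langle g(z),w-w^*\rangle$$

is $2G$-Lipschitz and takes values in $[0,M_w]$, where $M_w=2G\|w-w^*\|$. Its mean is $B(w)=R(w)-R(w^*)$. Let $B_S$ be its sample mean, and write $\hat w=w^*_{S,\bar k}$. From $R_S(\hat w)\le R_S(w^*)$ we get $B_S(\hat w)\le\|\bar g\|\,\|\hat w-w^*\|$.

The two assumptions imply $D\le G/\mu$. Hence the $\bar k$-sparse vectors of $\mathcal W$ have a $G/(\mu N)$-net $\mathcal N\subset\mathcal W$ of size at most $(3dN)^{\bar k}$. Define

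$$\zeta=\max_{w\in\mathcal N\setminus\{w^*\}}\frac{(B(w)/2-B_S(w))_+}{M_w}\le\frac12.$$

The inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives $\mathbb E\exp\big(N(B(w)/2-B_S(w))/M_w\big)\le1$. By a union bound, $\mathbb P(N\zeta>\log|\mathcal N|+t)\le e^{-t}$. Thus $\mathbb E\zeta^2\lesssim(\bar k\log(3dN)/N)^2$.

Passing from $\hat w$ to its nearest net point gives

$$B(\hat w)\le2B_S(\hat w)+4G\zeta\|\hat w-w^*\|+\frac{8G^2}{\mu N}\le(2\|\bar g\|+4G\zeta)\sqrt{\frac{2B(\hat w)}\mu}+\frac{8G^2}{\mu N}.$$

It follows that $B(\hat w)\lesssim(\|\bar g\|^2+G^2\zeta^2+G^2/N)/\mu$. Taking expectations proves the claim. □

### B.4 Proof of Theorem 3

*Proof.* The rescaling $\ell(w;z)\mapsto(G^2/\mu)\,\ell(\mu w/G;z)$ lets us assume $G=\mu=1$. Set

$$\Gamma=\min\left\{\frac\kappa\rho,\sqrt{\frac N\rho}\right\},\quad\beta=\frac{\tau}{5\lceil\sqrt N\rceil},\quad r=\frac{\beta}{3(1+1/\tau)},\quad\Lambda=\frac{\min\{\kappa,N\}}2,\quad D=\frac13.$$

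Both $\beta$ and $r$ are of order $N^{-1/2}$. Let $\pi_\pm$ be the law of $N$ independent signs with mean $\pm\beta$. The Kullback–Leibler divergence per sign is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. By Pinsker's inequality,

$$\mathrm{TV}(\pi_+,\pi_-)\le\sqrt{2N}\beta\le0.29\,\tau.\tag{4}$$

**Step 1: the statistical lower bound.** Take $\ell(w;z)=\frac12\|w-z\|^2$ and $Z=\xi e_1/3$, where $\xi$ is a sign with mean $\pm\beta$. Then $w^*=\pm\beta e_1/3$. By Eq. (4), under one of the two distributions any learner has $\hat w_1w_1^*\le0$ with probability more than $1/4$. Its excess risk is then at least $\beta^2/18\ge c_0/N$, for a universal $c_0>0$.

**Step 2: the losses.** Take the objects of Theorem 1, and suppose that its conclusions hold. For $\mathcal X\subseteq\{0,1\}^{m'}$, define

$$\Phi_{\mathcal X}(w)=\max_{\|g\|\le1/3}\left\{\langle g,w\rangle-r\sigma_{K_{\mathcal X}}(g)-\frac{\|g\|^2}{2\Lambda}\right\},\qquad\ell_{\mathcal X}(w;z)=\frac12\|w-z\|^2+\Phi_{\mathcal X}(w),$$

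where $\|z\|\le1/3$. The function $\Phi_{\mathcal X}$ is convex, $\frac13$-Lipschitz and $\Lambda$-smooth, and its gradient is the maximizing $g$. Each loss is therefore $1$-strongly convex and $\kappa$-smooth, with gradient norm at most $1$ on $\mathcal W$.

Suppose that membership in $\mathcal X$ can be tested in polynomial time. Then $\sigma_{K_{\mathcal X}}(g)$ is the maximum of $\sigma_{K^0}(g)$ and the values $\langle g,a_x\rangle$ for $x\in\mathcal L(g)\cap\mathcal X$. By Theorem 1(b), it is computable in polynomial time. By Fact 3 and strong concavity, both $\Phi_{\mathcal X}$ and its gradient can be computed to any precision in polynomial time. This supplies the program required by Definition 1.

Maximizing first over the direction of $g$ shows that $\Phi_{\mathcal X}(w)=\phi(\operatorname{dist}(w,rK_{\mathcal X}))$, where

$$\phi(t)=\max_{0\le s\le1/3}\left\{st-\frac{s^2}{2\Lambda}\right\}\ge\frac12\min\left\{\Lambda t^2,\frac t3\right\}.$$

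If $\Gamma\ge1$, then $\Lambda/\rho\ge\Gamma/2$ and $r/\sqrt\rho\gtrsim\Gamma/N$. Theorem 1(a) then gives a universal $c_1\in(0,1)$ such that

$$\Phi_\emptyset(w)\ge\phi\left(\frac r{100\sqrt\rho}\right)\ge\frac{c_1\Gamma}N\quad\text{for every $k$-sparse }w.\tag{5}$$

Put $\Gamma_0=4/c_1$ and $c=\min\{c_1/8,\ c_0/(2+2\Gamma_0)\}$. By Step 1, no learner succeeds when $\Gamma<\Gamma_0$. We may therefore assume $\Gamma\ge\Gamma_0$.

**Step 3: the distributions.** Let $P_x$ be the law of $Z=(\xi/(3\sqrt m),\,0)$, where $\xi_1,\dots,\xi_m$ are independent signs with means $\beta v_j(x)$. Then $\mathbb EZ=r\theta_x$. Up to an additive constant,

$$R(w)=\frac12\|w-r\theta_x\|^2+\phi(\operatorname{dist}(w,rK_{\mathcal X})).$$

Let $x\in\mathcal X$. By Theorem 1(c), every $w$ satisfies

$$\|w-r\theta_x\|+\operatorname{dist}(w,rK_{\mathcal X})\ge r\|\theta_x-a_x\|,$$

with equality on the segment from $r\theta_x$ to $ra_x$. For every $w$, some point of this segment is thus no farther than $w$ from both $r\theta_x$ and $rK_{\mathcal X}$. Hence $w^*$ lies on the segment. The segment lies in $\mathcal W$, and all its points are supported on $\operatorname{supp}(a_x)$. The problem $(\ell_{\mathcal X},P_x)$ is therefore well-specified and satisfies both assumptions.

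Comparing with $ra_x$ gives

$$R(w)-R(w^*)\ge\Phi_{\mathcal X}(w)-\frac{r^2}2\|\theta_x-a_x\|^2\ge\Phi_{\mathcal X}(w)-\frac1N.$$

By the choice of $c$ and $\Gamma_0$, every output that satisfies Eq. (2) has

$$\Phi_{\mathcal X}(\hat w)\le\frac{c(1+\Gamma)+1}N\le\frac{c_1\Gamma}{2N}.\tag{6}$$

**Step 4: the information in the sample.** Let $x$ be uniform and $S\sim P_x^N$. Given $x$, the $m$ columns of signs are independent, each with law $\pi_+$ or $\pi_-$. By Eq. (4), the best probability of guessing $x$ from $S$ is

$$2^{-m'}\sum_S\max_xP_x^N(S)\le2^{-m'}\big(1+\mathrm{TV}(\pi_+,\pi_-)\big)^m\le2^{-m'}e^{0.29m'}\le2^{-m'/2}.\tag{7}$$

**Step 5: proof of part (a).** Let $\varphi$ be a Boolean formula of size at most $n$ in $n$ variables. Put $\bar k=n^7$, so that $m'\ge4n$ for large $n$. Run the following test.

1. Run the construction of Theorem 1.
2. Draw $x\in\mathbb F_2^{m'}$, $M\in\mathbb F_2^{n\times m'}$ and $y\in\mathbb F_2^n$ independently and uniformly. Draw $S\sim P_x^N$.
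3. Let $\mathcal X=\{x':Mx'+y\text{ satisfies }\varphi\}$. Give $S$ and the program for $\ell_{\mathcal X}$ to the learner.
4. Accept if the output $\hat w$ is $k$-sparse and $\Phi_{\mathcal X}(\hat w)<3c_1\Gamma/(4N)$, where the comparison is made to accuracy $c_1\Gamma/(8N)$.

Membership in $\mathcal X$ is easy to test, so the whole procedure can be run within a polynomial time limit. The construction fails with probability $o(1)$, and we condition on its success.

If $\varphi$ is unsatisfiable, then $\mathcal X=\emptyset$, and the test rejects by Eq. (5).

Suppose instead that $y^*$ satisfies $\varphi$. Consider the modified experiment in which $y=Mx+y^*$. There $x\in\mathcal X$, so conditionally on $(x,M)$ the learner faces a well-specified problem. By Eq. (6), the modified test accepts with probability at least $3/4$.

In both experiments, the decision depends on $x$ only through $(M,S,y)$. By Fact 2 and Eq. (7), the two laws of this triple are within total variation distance $\frac12\sqrt{2^{n-m'/2}}\le2^{-n/2}$. The actual test therefore accepts with probability at least $3/4-o(1)$. This places satisfiability in $\mathrm{BPP}$.

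**Step 6: proof of part (b).** Fix a successful outcome of Theorem 1. Let $x$ be uniform and $S\sim P_x^N$. Run the learner with the loss $\ell_\emptyset$. Let $w_1,\dots,w_T$ be its queries and $w_{T+1}$ its output. Let $p_i$ be the projection of $w_i$ onto $rK^0$.

The lists $\mathcal L(w_i-p_i)$ depend only on $S$ and the learner's coins. By Eq. (7) and Theorem 1(b), their union contains $x$ with probability at most

$$(T+1)\operatorname{poly}(\bar k)\,2^{-m'/2}=o(1),$$

since $T\le2^{\bar k^{1/7}}$ and $m'\asymp\bar k^{1/6}$.

If $x\notin\mathcal L(w_i-p_i)$, then $\langle w_i-p_i,\,ra_x-p_i\rangle\le0$. Hence $p_i$ is also the projection of $w_i$ onto $rK_{\{x\}}$, and $\Phi_{\{x\}}$ and $\Phi_\emptyset$ have the same value and gradient at $w_i$. With probability $1-o(1)$, the run with $\ell_{\{x\}}$ is therefore identical to the run with $\ell_\emptyset$, and $\Phi_{\{x\}}(\hat w)=\Phi_\emptyset(\hat w)$. By Eq. (5), a $k$-sparse output then violates Eq. (6). Averaging over $x$ gives a fixed well-specified problem on which the learner fails with probability $1-o(1)$. □

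## C Proofs for Section 3

### C.1 Proof of Theorem 4

*Proof.* Rescale so that $G=\mu=1$. Use $r$, $\Phi_{\mathcal X}$ and $c$ from Appendix B.4 with $N=1/\alpha$, so that $\Gamma=\Gamma(\alpha)$. Set $C=\Gamma_0$. Given a formula $\varphi$, choose $\bar k$ as in Step 5, and let $\mathcal X$ consist of the strings whose first $n$ bits satisfy $\varphi$. Run the algorithm on

$$R(w)=\tfrac12\|w\|^2+\Phi_{\mathcal X}(w).$$

If some $x$ lies in $\mathcal X$, then $0\le R(w^*)\le R(w^*_{\bar k})\le R(ra_x)=r^2\le\alpha$. In particular $\|w^*\|\le\sqrt2r\le D$, and $R$ satisfies the hypotheses. A successful output has

$$\Phi_{\mathcal X}(\hat w)\le\alpha(1+c\Gamma)\le c_1\alpha\Gamma/2.$$

If $\mathcal X$ is empty, Eq. (5) gives $\Phi_{\mathcal X}(w)\ge c_1\alpha\Gamma$ for every $k$-sparse $w$. Evaluating $\Phi_{\mathcal X}(\hat w)$ thus decides satisfiability with bounded error. □

### C.2 Proof of Theorem 5

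The use of exact covers follows Natarajan (1995) and Foster et al. (2015). We add noisy observations that make the risk strongly convex without revealing the cover.

*Proof.* Take an instance of Fact 5 with $d$ sets on $n$ elements. After adding empty sets, we may assume $\max\{n,\bar k\}\le d$. Let $A_i\in\{0,1\}^d$ indicate the sets that contain element $i$. Choose a perfect square $N\ge d$, polynomial in $d$, with $N^\eta>2d^{a+1}$. Put $r=N^{-1/2}$.

For $u\in\{0,1\}^d$, let $P_u$ be the equal mixture of the following two laws:

- $(X,Y)=(A_i,r)$, with $i$ uniform in $[n]$;
- $(X,Y)=(e_j,\,ru_j+\xi)$, with $j$ uniform in $[d]$ and $\xi$ an independent standard Laplace variable.

Run the learner on a sample from $P_0$, which can be generated to the required precision with negligible error. Accept if the support of $\hat w$ is a cover of size at most $\rho\bar k$. The test never accepts a negative instance.

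In a positive instance, let $u$ indicate a partition by at most $\bar k$ sets. Then $P_u$ is a median regression model with $w^*=ru$ and $\|w^*\|\le1$. Its risk is

$$R(w)=\frac1{2n}\sum_{i=1}^n|\langle A_i,w\rangle-r|+\frac1{2d}\sum_{j=1}^d\psi(w_j-ru_j),\qquad\psi(t)=|t|+e^{-|t|}.$$

Since $\psi''(t)=e^{-|t|}$, the risk is strongly convex on the unit ball with parameter $e^{-2}/(2d)\ge1/(15d)$. Both sums are minimized at $w^*$. If the support of $w$ is not a cover, then $\langle A_i,w\rangle=0$ for some $i$, and

$$R(w)-R(w^*)\ge\frac r{2d}>d^aN^{-1/2-\eta}.$$

On a sample from $P_u$, the test would therefore accept with probability at least $3/4$.

Two standard Laplace laws shifted by $r$ have divergence $\psi(r)-1\le r^2/2$. Hence $\mathrm{KL}(P_u^N\|P_0^N)\le Nr^2/4=1/4$, and the total variation distance is below $0.36$. The actual test accepts with probability more than $1/3$. Independent repetition gives a $\mathrm{BPP}$ algorithm for the problem in Fact 5. □

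### C.3 Proof of Corollary 1

*Proof.* For the upper bound, let $H_k$ denote truncation of the singular value decomposition. Let $\Pi$ project onto the orthogonal complement of the column space of $H_{\bar k}(w')$. In Algorithm 1, use $\Omega(w)=\frac\mu{\bar k}\|\Pi w\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm.

The matrix $\Pi\bar w=\Pi(\bar w-H_{\bar k}(w'))$ has rank at most $\bar k$, and so does $w''-\Pi w''$. Appendix B.2 therefore applies with the singular values of $\Pi w$ in place of the entries of $w_{J^c}$.

For the lower bounds, embed the construction of Theorem 1 and the data on the diagonal. Parts (b) and (c) of that theorem are unaffected. By the Eckart–Young theorem, every matrix of rank at most $k$ is at distance at least $\|y-H_k(y)\|$ from $\operatorname{diag}(y)$. Part (a) thus holds for rank, and Appendices B.4 and C.1 apply without further change. □

## D Other Related Work

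**Stability and generalization.** The logarithmic factor in the uniform stability bound of Bousquet et al. (2020) was removed by Nguyen-Cung & Nguyen (2026), and Dewasurendra (2026) gave a matching learning problem. Chakraborty et al. (2026) studied minimax estimation under stability constraints. These results concern statistical error and do not address the optimization terms in Eq. (1).

**Sparsity and computation.** Shalev-Shwartz et al. (2010) studied the trade-off between sparsity and accuracy through the $\ell_1$ norm. Leaving the large coordinates of a pilot estimate unpenalized, as Algorithm 1 does, is an idea from multi-stage convex relaxation (Zhang, 2010). Gupte & Vaikuntanathan (2021) proved fine-grained lower bounds for sparse regression. Sharp trade-offs between computation and statistical error are usually derived from average-case conjectures, as in Berthet & Rigollet (2013), whereas Theorem 3(a) uses a worst-case assumption.

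**Codes in hardness proofs.** Dobzinski & Vondrák (2012) used list decoding to turn query lower bounds for submodular optimization into computational ones, and Theorem 1(b) adapts that idea to support functions. Umans (1999) used dispersers to obtain large inapproximability gaps. The property in Lemma 2 is that of the extractor codes of Ta-Shma & Zuckerman (2004). Decatur et al. (1999) combined error correction with secrecy to separate computational from statistical sample complexity under cryptographic assumptions. In Appendix B.4, the same combination lets the reduction simulate an informative sample without knowing a witness.
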